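\documentclass[11pt,a4paper]{article}
\usepackage[left=3cm,right=3cm,top=3.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\QNC}{\mathbb{Q_{NC}}}
\newcommand{\HNC}{\mathbb{H_{NC}}}
\newcommand{\Sel}{\mathsf{Sel}}
\newcommand{\Wide}{\mathsf{Wide}}
\newcommand{\Fan}{\mathsf{Fan}}
\newcommand{\Bin}{\mathsf{Bin}}
\newcommand{\Tri}{\mathsf{Tri}}
\newcommand{\st}{\mathrm{st}}

\begin{document}

\title{The Width of Non-Clausal Patterns\\ and the Optimal Number of q-Horn Disjuncts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Membership in Imaz's Horn non-clausal class depends only on the \emph{pattern} of a formula, that is, on its $\wedge/\vee$ tree and the signs of its leaves. We study an arbitrary pattern $P$, whose leaves may hold constants or any literals of the prescribed sign, by means of one integer, its \emph{width} $\omega(P)$.

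Firstly, we give an algorithm that rewrites every formula of pattern $P$ as a disjunction of q-Horn non-clausal formulas, and so decides its satisfiability, in time $2^{O(\omega(P))}|P|^{O(1)}$.

Secondly, we prove a matching unconditional bound for each single pattern: some formula of pattern $P$ needs $(3/2)^{\lfloor\omega(P)/9\rfloor}$ disjuncts, even if affine disjuncts and hidden variables are allowed. Hence a class of patterns, with no closure property assumed, compiles into such disjunctions in polynomial time iff its width is logarithmic.

Finally, we compare the algorithm with all other satisfiability algorithms. For every parameter of patterns that does not grow when leaves are deleted, either our algorithm is fixed-parameter or satisfiability is W[1]-hard, and nine explicit families decide which. If 3-SAT with $M$ clauses needs circuits of size $2^{M^{\Omega(1)}}$ for all large $M$, then the quasi-polynomial classes of patterns are exactly those of polylogarithmic width.

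\medskip
\noindent{\bf Field:} \emph{Propositional Satisfiability and Knowledge Compilation.}
\end{abstract}

\section{Introduction}

Clausal satisfiability has a long catalogue of polynomial classes, and Schaefer's theorem \cite{Sch} explains where that catalogue ends when the kinds of clauses are fixed. Imaz \cite{Imaz} began a catalogue for non-clausal (NC) formulas. He introduced the polynomial class $\HNC$, in which no disjunction has two disjuncts containing positive literals. He proposed to continue by lifting further clausal classes, and to use disjunctions of Horn-NC formulas as a compilation language.

The definition of $\HNC$ never mentions which variable sits at a leaf. It restricts only the tree of connectives and the signs, which we call the \emph{pattern}. This raises a general question: \emph{given any pattern, how much does it help, and which tractable classes are needed to exploit it?} Throughout, patterns are trees rather than DAGs, and leaves may also hold constants, as they do after a partial assignment.

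Schaefer's theorem does not settle this question, because a pattern fixes the number, the length and the nesting of its disjunctions, and these interact. Consider the \emph{chain} below, where the $\lambda$'s are literals of any sign:
$$(\vee\ \ \lambda_1\ \ \{\wedge\ \ \lambda'_1\ \ (\vee\ \ \lambda_2\ \ \{\wedge\ \ \lambda'_2\ \ \ldots\})\})$$
We will see the following.
\begin{itemize}
\item A conjunction of $k$ chains is solved in time $2^{O(k)}$ times a polynomial, however long the chains are. So is a conjunction of $k$ positive and $k$ negative clauses.
\item Let these clauses have length $3^\ell$, and add $k\ell 3^{\ell}$ implications $(\vee\ \overline A\ B)$, which are at once Horn, dual Horn and binary. The pattern now encodes every 3-SAT instance with $\lfloor k\ell/18\rfloor$ clauses.
\end{itemize}

We show that five kinds of \emph{obstruction} account for all such interactions. The width $\omega(P)$ is the order of the largest obstruction that $P$ can simulate.

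Firstly, we lift the q-Horn formulas to a class $\QNC$ and prove that every formula of pattern $P$ can be rewritten as a disjunction of $\QNC$ formulas in time $2^{O(\omega(P))}|P|^{O(1)}$ (Theorem~\ref{th:upper}). This is the main result. Its difficulty lies in losing only a constant factor in the exponent on trees of arbitrary depth.

Secondly, we prove, with no complexity assumption, that every pattern requires a number of disjuncts exponential in its width (Theorem~\ref{th:lower}). This remains true for disjuncts of any size that mix all four of Schaefer's closure operations. Thus, in the worst case over a pattern, none of these languages beats $\QNC$ by more than a polynomial in the number of disjuncts and in $|P|$.

Thirdly, we turn to arbitrary algorithms. Every pattern encodes 3-SAT instances of size proportional to its width (Theorem~\ref{th:sat}). Under a $2^{M^{\Omega(1)}}$ circuit lower bound for 3-SAT, this identifies all quasi-polynomial classes of patterns (Corollary~\ref{cor:qp}). We also prove an FPT versus W[1]-hard dichotomy for all parameters that are monotone under deletion of leaves (Theorem~\ref{th:fpt}). One algorithm covers the whole tractable side without being told the parameter. None of these results assumes the Exponential Time Hypothesis.

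Section~\ref{sec:back} fixes notation. Section~\ref{sec:width} defines $\QNC$ and the width, relates them, and proves the lower bounds. Section~\ref{sec:alg} gives the algorithm, and Section~\ref{sec:add} the two classifications. Related work, open problems and a summary close the paper.

\section{Background, Notation and Terminology}\label{sec:back}

All formulas are in negation normal form. As in \cite{Imaz}, $\overline A$ is the negation of $A$, the constants are {\bf T} and {\bf F}, and we may write $\{\wedge\ \ldots\}$ and $(\vee\ \ldots)$.

\begin{definition}
A \emph{pattern} $P$ is a rooted tree whose internal nodes are labelled $\wedge$ or $\vee$ and whose leaves have a sign, $+$ or $-$. Its number of leaves is $|P|$. A \emph{formula of pattern $P$} puts a variable or a constant on each positive leaf, and a negated variable or a constant on each negative leaf.
\end{definition}

Patterns are identified up to associativity and commutativity. In proofs we fix a representation as an ordered binary tree. A formula is given with its pattern, and its variables are numbered from $1$ to at most $|P|$.

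\begin{definition}
Two nodes, neither an ancestor of the other, are \emph{parallel} if their lowest common ancestor is a $\vee$-node, and \emph{in series} otherwise. The \emph{graph} of $P$ joins every two parallel leaves. A \emph{term} is a maximal independent set of this graph. Leaf sets are \emph{separated} if they are pairwise disjoint and no edge joins two of them. We write $L^\sigma$ for the leaves of sign $\sigma$ in a set $L$.
\end{definition}

A term of a $\wedge$-node is a union of one term of each child, and a term of a $\vee$-node is a term of one child. So a formula is true iff all leaves of some term are true. Dually, the maximal cliques give the clauses of its clausal form. A term $\tau$ \emph{visits} a node $x$ if it has leaves below $x$. These leaves form a term $\tau_x$ of $x$.

\begin{definition}
View a pattern as a monotone function of its leaves. A pattern $G$ is a \emph{projection} of $P$ if $P$ becomes equivalent to $G$ when each leaf of $P$ is suitably replaced by a constant or by a leaf of $G$ of the same sign.
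\end{definition}

Projection is transitive, and it turns each formula of pattern $G$ into an equivalent formula of pattern $P$. The \emph{sub-pattern} $P|L$ results from deleting the leaves outside $L$, and its graph is the subgraph induced by $L$. It is a projection of $P$: give each maximal deleted subtree the neutral value of its parent. If $L$ and $L'$ are separated, then $P|(L\cup L')$ is the conjunction of $P|L$ and $P|L'$.

A \emph{component} will always mean a connected component with at least one edge. In a triangle-free leaf set every component is complete bipartite, because its root is a $\vee$-node whose children have no edges.

\begin{lemma}\label{lem:flat}
Let $p\in\{2,3\}$. Suppose a leaf set has no clique larger than $c\ge1$ and at most $\nu$ separated $p$-cliques. Then it has at most $c^\nu$ subsets without $p$-cliques such that each of its independent sets lies in one of them. They can be listed in time polynomial in $c^\nu$ and $|P|$.
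\end{lemma}

\begin{proof}
If there is no $p$-clique, take the set itself. Otherwise use induction on its sub-pattern. At a $\wedge$-node take unions, of which there are at most $c^{\nu_1}c^{\nu_2}\le c^\nu$. At a $\vee$-node join the two lists. Clique numbers add, so the length is at most $c_1^\nu+c_2^\nu\le c^\nu$.
\end{proof}

\section{The q-Horn-NC Class and the Width of Patterns}\label{sec:width}

\subsection{The q-Horn-NC Formulas: $\QNC$}

\begin{definition}
A \emph{valuation} $\beta$ maps literals to $\{0,\frac12,1\}$, with $\beta(A)+\beta(\overline A)=1$. Extend it to formulas by taking $0$ at constants, sums at $\vee$ and maxima at $\wedge$. A formula $\psi$ belongs to $\QNC$ if $\beta(\psi)\le1$ for some valuation $\beta$.
\end{definition}

Equivalently, $\beta$ sums to at most $1$ on every clique. On clausal formulas this is the q-Horn class of \cite{BCH}. Horn-NC formulas arise by giving all positive literals the value $1$.

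\begin{definition}
A formula is of \emph{Schaefer type} if each variable can be assigned one of the ternary operations minimum, maximum, majority and parity so that the models are closed under applying these operations coordinatewise.
\end{definition}

Affine formulas are of Schaefer type, and existential quantification preserves the property.

\begin{proposition}\label{prop:q}
A formula $\psi\in\QNC$ is of Schaefer type. Given its valuation, its satisfiability is decided in polynomial time.
\end{proposition}

\begin{proof}
Use maximum, majority and minimum for the variables of value $0$, $\frac12$ and $1$. Take three models and a clause of the clausal form. If one model satisfies a literal of value $0$ in it, so does their combination. Otherwise all three satisfy the remaining literals, which are one literal of value $1$ or at most two of value $\frac12$. Again so does the combination.

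For satisfiability, use the translation of \cite{PG}. Introduce a variable $y_v$ for each node $v$, assert the root variable, and add clauses saying that $y_v$ implies the label of $v$, the disjunction of its children, or each child, according as $v$ is a leaf, a $\vee$-node or a $\wedge$-node. Give $y_v$ the value of the sub-formula at $v$. Every clause then has sum at most $1$, and clausal q-Horn formulas with a given valuation are solved in polynomial time \cite{BCH}.
\end{proof}

\subsection{Obstructions and Width}

Let $n,\ell\ge1$, let $s_\ell=3^{\ell-1}$, and let $\sigma,\sigma'$ be signs. The \emph{parts of order $n$} are the following conjunctions.
\begin{itemize}
\item $\Sel^\sigma_\ell$: clauses of sign $\sigma$ and lengths $3^{\pi_1},\dots,3^{\pi_k}$, for any integers $1\le\pi_i\le\ell$ with sum $n$.
\item $\Wide^\sigma_\ell$: $n$ disjunctions, each of two conjunctions of $s_\ell$ leaves of sign $\sigma$.
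\item $\Fan^{\sigma\sigma'}_\ell$: $n$ \emph{stars}. A star is the disjunction of a conjunction of $s_\ell$ leaves of sign $\sigma$ with one leaf of sign $\sigma'$.
\item $\Bin^\sigma$: $n$ binary clauses of sign $\sigma$.
\item $\Tri$: $n$ ternary clauses with any signs.
\end{itemize}

\begin{definition}
The \emph{obstructions of order $n$} are the following conjunctions of parts of order $n$, for any $\ell,\ell'\ge1$, and their mirror images, in which all signs are reversed:
$$\begin{array}{ll}
\mathrm{(O1)}& \{\wedge\ \ \Sel^+_\ell\ \ \Wide^-_\ell\}\\[2pt]
\mathrm{(O2)}& \{\wedge\ \ \Sel^+_\ell\ \ \Fan^{-+}_\ell\ \ \Bin^-\}\\[2pt]
\mathrm{(O3)}& \{\wedge\ \ \Sel^+_\ell\ \ \Fan^{--}_\ell\ \ \Bin^+\}\\[2pt]
\mathrm{(O4)}& \{\wedge\ \ \Sel^+_\ell\ \ \Fan^{-+}_\ell\ \ \Sel^-_{\ell'}\ \ \Fan^{+-}_{\ell'}\}\\[2pt]
\mathrm{(O5)}& \{\wedge\ \ \Tri\ \ \Bin^+\ \ \Bin^-\}
\end{array}$$
The \emph{width} $\omega(P)$ is the largest order of an obstruction that is a projection of $P$, or $0$ if there is none.
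\end{definition}

Clearly $\omega(P)\le|P|$. Substituting constants lowers the order of any part to any smaller value.

\begin{example}\label{ex:hard}
A star is equivalent to a conjunction of $s_\ell$ binary clauses. So $k$ positive and $k$ negative clauses of length $3^\ell$, together with $2k\ell s_\ell$ implications, project onto (O4) with $n=k\ell$.
\end{example}

\subsection{Relating the Width to $\QNC$}

We state the results first. Theorem~\ref{th:upper} is proved in Section~\ref{sec:alg}, and the other two theorems in Subsection~\ref{sec:proofs}.

\begin{theorem}\label{th:upper}
There is a deterministic algorithm that, given a formula $\varphi$ of pattern $P$, runs in time $2^{O(\omega(P))}|P|^{O(1)}$ and outputs formulas $\psi_1,\dots,\psi_K\in\QNC$, with their valuations, such that $\varphi\equiv(\vee\ \psi_1\ldots\psi_K)$. Each $\psi_i$ results from $\varphi$ by replacing leaves with {\bf F}. The satisfiability of $\varphi$ is decided within the same bound.
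\end{theorem}

\begin{theorem}\label{th:lower}
For every pattern $P$, some formula of pattern $P$ is not equivalent to a disjunction of fewer than $(3/2)^{\lfloor\omega(P)/9\rfloor}$ formulas of Schaefer type.
\end{theorem}

With Proposition~\ref{prop:q}, these give at once:

\begin{corollary}\label{cor:comp}
For an arbitrary class $\mathcal P$ of patterns, the following are equivalent.
\begin{enumerate}
\item $\omega(P)=O(\log|P|)$ on $\mathcal P$.
\item The formulas with pattern in $\mathcal P$ can be rewritten in polynomial time as disjunctions of $\QNC$ formulas.
\item They are equivalent to disjunctions of polynomially many formulas of Schaefer type, of any size.
\end{enumerate}
\end{corollary}

\begin{theorem}\label{th:sat}
For every pattern $P$ and every $1\le M\le\omega(P)/18$, a circuit of size $|P|^{O(1)}$ maps each 3-SAT instance with $M$ clauses to an equisatisfiable formula of pattern $P$.
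\end{theorem}

\subsection{Formal Proofs}\label{sec:proofs}

Reversing all signs does not affect Theorems~\ref{th:lower} and~\ref{th:sat}. So we assume that the width is attained by one of (O1)--(O5) as displayed.

Consider \emph{digits} $1,\dots,p$ with values in $\{1,2,3\}$. A \emph{conflict} $(g,c;g',c')$ forbids that digit $g$ has value $c$ while digit $g'$ has value $c'$. The two halves may coincide. Given a partition of the digits into \emph{groups} $B_i$, take a variable $X_{i,f}$ for each map $f:B_i\to\{1,2,3\}$. For $g\in B_i$, let $\overline X[g,c]$ be the conjunction of the $\overline{X_{i,f}}$ with $f(g)=c$. Put
$$\Phi=\bigwedge_i\bigvee_f X_{i,f}\ \ \wedge\bigwedge_{(g,c;g',c')}\big(\overline X[g,c]\vee\overline X[g',c']\big).$$
Choosing one true variable per group in a model of $\Phi$ gives an assignment of the digits that avoids all conflicts. Conversely, such an assignment gives a model with exactly one true variable per group.

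\begin{lemma}\label{lem:enc}
Let $1\le p\le m\le\omega(P)/3$. There is a partition of $p$ digits into groups with the following property. For every list of at most $m$ conflicts, some formula $\varphi$ of pattern $P$ becomes equivalent to $\Phi$ when its auxiliary variables are existentially quantified. Given the projection, $\varphi$ is computed in polynomial time.
\end{lemma}

\begin{proof}
It suffices to fill the obstruction. Unused leaves get {\bf T}. In (O1)--(O4), lower $\Sel^+_\ell$ to order $p$ and take groups of sizes $\pi_i$. This part then holds the positive clauses of $\Phi$, and each $\overline X[g,c]$ has at most $s_\ell$ literals. It remains to express each conflict, say $\theta\vee\theta'$, with fresh variables $y,y'$.

(O1) Use one disjunction of $\Wide^-_\ell$.

(O2) Use $(\theta\vee y)\wedge(\theta'\vee y')\wedge(\overline y\vee\overline{y'})$.

(O3) Use $(\theta\vee\overline y)\wedge(\theta'\vee\overline{y'})\wedge(y\vee y')$.

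(O4) Proceed as in (O2), and simulate the clauses $\overline y\vee\overline{y'}$ as follows. Fill $\Sel^-_{\ell'}$ with clauses $\bigvee_f\overline{Z_{i,f}}$ over new digits, one digit per conflict. Let $Z[g,c]$ be the conjunction of the $Z_{i,f}$ with $f(g)=c$. Replace the $g$-th clause by
$$(Z[g,1]\vee\overline y)\wedge(Z[g,2]\vee\overline{y'})\wedge(Z[g,3]\vee\overline{y'}).$$
Some $Z[g,c]$ is false, so $\overline y\vee\overline{y'}$ follows. Conversely, if these clauses all hold, give digit $g$ the value $1$ when $y$ is false and $2$ otherwise, and falsify only the corresponding $Z_{i,f}$.

(O5) Take singleton groups. The conflicts fit in $\Bin^-$ and the positive clauses in $\Tri$. Where a variable $X$ falls on a negative leaf, write $\overline{X'}$ with $X'$ fresh, and add $X\vee X'$ to $\Bin^+$.

In each case, order $3m$ suffices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sat}]
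Use one digit per clause, selecting a literal, and $3M$ digits for the variables, whose values $1$ and $2$ are the truth values. Forbid value $3$ on the latter, and forbid selecting a false literal. These are $4M$ digits and $6M$ conflicts. Apply Lemma~\ref{lem:enc}, with the projection wired into the circuit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $p=\lfloor\omega(P)/9\rfloor$. The case $p=0$ is trivial. Otherwise apply Lemma~\ref{lem:enc} to the $3p$ conflicts $(g,c;g,c')$ with $c<c'$. Then $\Phi$ has $3^p$ models, namely those with exactly one true variable in each group.

Let $\psi\models\varphi$ be of Schaefer type. Suppose that models $I_1,I_2,I_3$ of $\psi$ select distinct variables $X_1,X_2,X_3$ of one group, with operations $f_1,f_2,f_3$. Every combination of these models is false on the rest of the group, so it satisfies exactly one $X_i$. The operations are symmetric. Combining $I_1,I_2,I_3$ shows that $f_i(1,0,0)=1$ for exactly one $i$, say $i=1$. Combining $I_2,I_3,I_3$ falsifies $X_1$ and $X_2$, so $f_3(0,1,1)=1$. But then combining $I_1,I_3,I_3$ satisfies both $X_1$ and $X_3$, a contradiction.

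So $\psi$ allows at most two choices per group, and accounts for at most $2^p$ of the $3^p$ models of $\Phi$.
\end{proof}

\section{Frames and the Tractability of Small Width}\label{sec:alg}

We first show that $\QNC$ formulas capture all terms lying close to a triangle-free set. We then show that, in the absence of an obstruction, a short list of such sets is close to every term.

\subsection{Frames}

\begin{definition}
A \emph{frame} is a triple $(S,a,b)$, where $S$ is a triangle-free leaf set and $0\le a,b\le|P|$. It \emph{catches} a term $\tau$ if $|\tau^+\setminus S|\le a$ and $|\tau^-\setminus S|\le b$. Let $m^\sigma$ be the number of leaves of sign $\sigma$ in the components of $S$. The \emph{cost} of the frame is
$$\binom{a+b+m^-}{a}\binom{a+b+m^+}{b}.$$
\end{definition}

\begin{example}\label{ex:easy}
The positive leaves of a Horn-NC pattern are independent. With $a=0$ and $b=|P|$ they give a frame of cost $1$ catching all terms. In a conjunction of $k$ chains the primed leaves are independent, and a term has at most $k$ other leaves. So one frame of cost at most $16^k$ catches all terms. For $k$ positive and $k$ negative clauses, the same holds with $S=\emptyset$.
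\end{example}

\begin{lemma}\label{lem:frame}
Given $\varphi$ of pattern $P$ and a frame of cost $\gamma$, one can list in time $(\gamma|P|)^{O(1)}$ formulas of $\QNC$, with valuations, that result from $\varphi$ by replacing leaves with {\bf F}. Every interpretation that satisfies a term caught by the frame satisfies a listed formula.
\end{lemma}

\begin{proof}
By \cite{LLSZ}, one can construct in time polynomial in $mD/\varepsilon$ a subset of $\{1,\dots,m\}^D$ that meets every product set $R_1\times\dots\times R_D$ of size at least $\varepsilon m^D$. For $u,v\ge1$, take $m=u+v$ and $1/\varepsilon=(m+1)\binom mu$, so that $\varepsilon\le(u/m)^u(v/m)^v$. Index the coordinates by the variables, and map each point to the set of coordinates where it is at most $u$. This gives a family $\mathcal X(u,v)$ such that, for any two disjoint sets of at most $u$ and at most $v$ variables, some member contains the first and misses the second. If $uv=0$, one set suffices.

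For $X\in\mathcal X(a,b+m^-)$ and $Y\in\mathcal X(b,a+m^+)$, let $\Lambda$ consist of the variables in $X\setminus Y$ and the negations of those in $Y\setminus X$. Obtain $\psi$ by replacing with {\bf F}:
\begin{itemize}
\item each leaf outside $S$ that holds a literal not in $\Lambda$;
\item each leaf in a component of $S$ that holds the complement of a literal in $\Lambda$.
\end{itemize}
Let $\beta$ be $0$ on $\Lambda$, $1$ on the complements and $\frac12$ elsewhere. In $\psi$, the leaves outside $S$ have value $0$, and those in components of $S$ have value at most $\frac12$. A clique meets $S$ in at most one leaf or in two leaves of a component. Hence $\beta(\psi)\le1$.

Let $I$ satisfy a caught term $\tau$. Let $A$ and $B$ be the sets of variables on $\tau^+\setminus S$ and $\tau^-\setminus S$. They are respectively true and false in $I$. Let $M^\sigma$ be the set of variables on the leaves of sign $\sigma$ in components of $S$. Choose $X\supseteq A$ missing $B\cup(M^-\setminus A)$, and $Y\supseteq B$ missing $A\cup(M^+\setminus B)$. The first replacement spares $\tau$. The second affects only literals $\overline x$ with $x\in A$ and $x$ with $x\in B$. These are false in $I$, so they are not on $\tau$. Thus $I$ satisfies $\psi$.
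\end{proof}

\subsection{Compressing the Terms of One Sign}

Let $U$ be a pattern whose leaves all have the same sign. We show that $U$ projects onto a large part $\Sel$ or $\Wide$, or else its terms have short approximate descriptions. Fix a \emph{setting} $(d,\ell,s)$ of the form $(3,\ell,1)$ or $(2,1,s)$, and put $\alpha=\ell/s$. Informally, a leaf can record $\alpha$ digits, in base $d$, of the choices made above it.

Let $h(v)$ be the largest size of a term of the node $v$. At each $\vee$-node fix a \emph{preferred} child with largest $h$. Following preferred children gives a term $\mu_v$ of size $h(v)$. For $y$ below $v$, let $\st(v,y)$ be the sum of $h(x)$ over the nodes $x$ that hang off the path from $v$ to $y$ at a $\wedge$-node other than $y$.

A \emph{profile} is a possibly empty sequence $\pi=(\pi_1,\dots,\pi_k)$ with $1\le\pi_i\le\ell$. Its sum is $\|\pi\|$. For $W\ge ks$, let $G(\pi,W)$ be the conjunction of $W-ks$ \emph{spare} leaves and of $k$ disjunctions, the $i$-th of which has $d^{\pi_i}$ conjunctions of $s$ leaves.

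The \emph{successor} of $\pi$ adds $1$ to the first entry below $\ell$, or appends an entry $1$ if there is none. Write $\pi^{+j}$ for the $j$-th successor, and $k'$ for its length. Then
\begin{equation}\label{eq:room}
ks\le W\ \text{ and }\ \|\pi\|+j\le\alpha W\quad\text{imply}\quad k's\le W.
\end{equation}
Indeed, if $k'>k$ then $k'=\lceil(\|\pi\|+j)/\ell\rceil$, and one of $\ell,s$ is $1$. Moreover, $G(\pi^{+j},k's)$ is equivalent to a disjunction of $d^j$ copies of $G(\pi,k's)$ on its own leaves. To see this for one step, split the enlarged or new disjunction into $d$ equal pieces. The pieces of a new disjunction serve as spare leaves.

\begin{definition}
The relation \emph{$v$ offers $(\pi,W)$} is generated by three rules.
\begin{enumerate}
\item[(R1)] Every node $v$ offers $(\emptyset,h(v))$.
\item[(R2)] If the children of a $\wedge$-node offer $(\pi,W)$ and $(\pi',W')$, the node offers $(\pi\pi',W+W')$, where $\pi\pi'$ is the concatenation.
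\item[(R3)] Let $j\ge0$ and let $y_1,\dots,y_{d^j}$ be pairwise parallel proper descendants of $v$. If each $y_i$ offers $(\pi,W_i)$ with $\|\pi\|+j\le\alpha W_i$, then $v$ offers $\big(\pi^{+j},\ \min_i(W_i+\st(v,y_i))\big)$.
\end{enumerate}
Let $w(v,\pi)$ be the largest $W$ offered by $v$ with $\pi$, or $-\infty$ if there is none. The \emph{rank} $r(v)$ is the largest $\|\pi\|$ offered by $v$. The rank of $U$ is that of its root.
\end{definition}

By \eqref{eq:room}, every offer has $W\ge ks$, hence $\|\pi\|\le\alpha W$. So (R3) with $j=0$ shows that rank never decreases towards the root. With (R2), it follows that the ranks of nodes pairwise in series sum to at most the rank of any common ancestor.

\begin{lemma}\label{lem:sound}
If $v$ offers $(\pi,W)$, then $G(\pi,W)$ is a projection of the subtree at $v$.
\end{lemma}

\begin{proof}
Only (R3) needs an argument. Let $z_1,\dots,z_u$ be the spare leaves of the target $G(\pi^{+j},W)$, and read $z_i$ as {\bf T} for $i>u$. Consider the paths from $v$ to the $y_i$. They branch only at $\vee$-nodes. Falsify every subtree hanging off them at a $\vee$-node. If $x$ hangs off them at a $\wedge$-node $x'$, project $x$ onto the conjunction of the $z_i$ with $\st(v,x')<i\le\st(v,x')+h(x)$. Now $v$ computes
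$$\bigvee_i\big(z_1\wedge\dots\wedge z_{\st(v,y_i)}\wedge y_i\big).$$
Write $G(\pi^{+j},k's)\equiv\bigvee_iG_i$, with each $G_i$ a copy of $G(\pi,k's)$. We have $W_i\ge k's$ by \eqref{eq:room}, and $W_i\ge k's+u-\st(v,y_i)$ by the choice of $W$. By induction, $y_i$ therefore projects onto the conjunction of $G_i$ and the remaining $z$'s, with surplus spare leaves set to {\bf T}.
\end{proof}

A term $\rho$ is \emph{large} at a visited node $x$ if $r(x)\ge1$ and $\alpha|\rho_x|\ge r(x)+1$. It is \emph{stable} if, at every visited node $x$, it is large or $\rho_x=\mu_x$. The next lemma is the heart of the proof.

\begin{lemma}\label{lem:count}
A node $v$ has $2^{O(r(v))}$ stable terms, with a constant independent of the setting.
\end{lemma}

\begin{proof}
We encode stable terms. A \emph{code} is an expression $\circ$, $[p](\gamma)$ or $[p](\gamma_1,\gamma_2)$, where $p\ge1$ is an integer and the arguments are codes. The profile of $\circ$ is empty. Otherwise concatenate the profiles of the arguments into $\pi'$, and let the profile be $\pi'^{+j}$ with $j=\lfloor\log_dp\rfloor$. By induction, we give each stable term $\rho$ of $v$ a code, with profile $\pi$, such that:
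\begin{enumerate}
\item[(i)] $w(v,\pi)\ge|\rho|$;
\item[(ii)] $v$ and the code determine $\rho$;
\item[(iii)] the code contains at most $\max(0,2r(v)-1)$ integers.
\end{enumerate}
This suffices. By (i), the numbers $\lfloor\log_dp\rfloor$ in a code sum to at most $r(v)$. By (iii), the code can then be written with $O(r(v))$ bits.

The term $\mu_v$ gets the code $\circ$. Any other stable $\rho$ is large at $v$, so $r=r(v)\ge1$.

\smallskip
\emph{The frontier.} Call a node $x$ of the subtree \emph{full} if $r(x)=r$ and $\alpha h(x)\ge r+1$. The node $v$ is full. A $\wedge$-node has at most one full child, and the other child then has rank $0$. Walk down from $v$, moving from a full $\vee$-node to either child and from a full $\wedge$-node to its full child. Stop when no move is available. The stopping nodes form the \emph{frontier}. It depends only on $v$, and its nodes are pairwise parallel.

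The term $\rho$ follows exactly one walk, ending at some $y$. On the subtrees of rank $0$ hanging off this walk at $\wedge$-nodes, it agrees with $\mu$. Hence $y$ and $\rho_y$ determine $\rho$, and $|\rho|=|\rho_y|+\st(v,y)$. Also
\begin{equation}\label{eq:large}
\alpha|\rho_y|\ge r+1.
\end{equation}
At a full node this inequality follows from stability. If $y$ is not full, it is inherited from the parent, a full $\vee$-node.

\smallskip
\emph{The arguments.} If $y$ is not full, then $r(y)<r$ by \eqref{eq:large}, and the single argument is the code of $\rho_y$ at $y$. Otherwise $y$ is a $\wedge$-node without full child, and the arguments are the codes of $\rho$ at its two children. A child of rank $r$ has $\alpha h<r+1$, so its code is $\circ$. In both cases, the arguments other than $\circ$ belong to nodes whose ranks lie between $1$ and $r-1$ and sum to at most $r$. They contain at most $2r-2$ integers, which gives (iii). By induction and (R2), their concatenated profile $\pi'$ satisfies $w(y,\pi')\ge|\rho_y|$.

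\smallskip
\emph{The integer.} List the frontier nodes $y'$ with $\alpha\,w(y',\pi')\ge r+1$ by decreasing value of $w(y',\pi')+\st(v,y')$, breaking ties from left to right. By \eqref{eq:large}, $y$ is listed. Let $p$ be its position. A decoder reads $\pi'$ from the arguments, rebuilds the list, finds $y$ and continues recursively. This gives (ii).

Let $j=\lfloor\log_dp\rfloor$. If $y=v$, then $p=1$ and (i) holds. Otherwise, suppose $\|\pi'\|+j>r$. Then (R3), applied to the first $d^{j'}$ listed nodes with $j'=r+1-\|\pi'\|$, gives $r(v)\ge r+1$, which is false. So $\|\pi'\|+j\le r$, and (R3) applies to the first $d^j$ listed nodes. Their values are at least that of $y$, which is at least $|\rho|$. This gives (i).
\end{proof}

\begin{lemma}\label{lem:comp}
Let $U$ have rank $r$.
\begin{enumerate}
\item[(a)] In the setting $(3,\ell,1)$, there is a list of $2^{O(r)}$ triangle-free sets such that every independent set has at most $2r/\ell$ leaves outside one of them.
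\item[(b)] In the setting $(2,1,s)$, let $U$ have at most $\nu$ separated edges. There is a list of $2^{O(r)}$ independent sets such that every independent set has at most $s(2r+\nu)$ leaves outside one of them.
\item[(c)] In time $2^{O(n)}|U|^{O(1)}$ one can decide whether $r\ge n$ and, if not, compute the list.
\end{enumerate}
\end{lemma}

\begin{proof}
Extend the independent set to a term $\tau$. Let $x_1,x_2,\dots$ be the highest visited nodes at which $\tau$ is not large. They are pairwise in series, and they cover $\tau$ because leaves have rank $0$. Replace each $\tau_{x_i}$ by $\mu_{x_i}$. Sizes above the $x_i$ do not decrease, so the resulting term $\rho$ is stable. If $r(x_i)\ge1$, then $\alpha|\tau_{x_i}|<2r(x_i)$. Hence at most $2r/\alpha$ leaves of $\tau$ lie below the $x_i$ of positive rank.

(a) For each stable $\rho$, list the set of all leaves below the highest nodes of rank $0$ that $\rho$ visits. These nodes are in series. None contains a triangle, since (R3) applies to three parallel leaves with $j=1$. The set contains $\tau_{x_i}$ whenever $r(x_i)=0$.

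(b) List the stable terms. Below the $x_i$ of rank $0$, the terms $\tau$ and $\rho$ part at $\vee$-nodes that are pairwise in series. There are at most $\nu$ of them, as each contains an edge. By (R3), a $\vee$-node of rank $0$ cannot have two children with $h\ge s$. Since $\rho$ takes the preferred child, $\tau$ has fewer than $s$ leaves below each such node.

(c) Compute all $w(v,\pi)$ bottom-up, and stop when a rank reaches $n$. There are at most $2^n$ profiles with sum below $n$. For (R3), try all $\pi$, all $j\le\log_2|U|$ and all target weights $W\le|U|$. The largest number of pairwise parallel eligible nodes is found in one pass over the tree. Stable terms restrict to stable terms, so they too are listed bottom-up, within the bound of Lemma~\ref{lem:count}.
\end{proof}

\subsection{Segments and Zones}

The parts of an obstruction must occur in conjunction. A pattern may contain each of them, but in different branches of a disjunction. We handle this by cutting along a term.

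Order the leaves from left to right and add two isolated elements $\pm\infty$. For $e<f$, the \emph{segment} $(e,f)$ consists of the leaves strictly between $e$ and $f$ that are adjacent to neither. If $x<y<z$, the lowest common ancestor of $x,z$ is that of $x,y$ or that of $y,z$. Consequently, non-overlapping segments with ends in $\tau\cup\{\pm\infty\}$, for a term $\tau$, are separated from each other and from the leaves of $\tau$ outside them.

A \emph{test} is a property of leaf sets that fails on sets with at most one leaf. Fix $t\ge1$. A test is \emph{abundant} for $\tau$ if there are $e_0<\dots<e_{4t}$ in $\tau\cup\{\pm\infty\}$ such that every segment $(e_{i-1},e_i)$ passes it. Otherwise it is \emph{scarce}. A \emph{zone} of a test is a union of at most $12t$ separated \emph{blocks}, each a segment or a single leaf that fails the test. A test has $|P|^{O(t)}$ zones.

\begin{lemma}\label{lem:zone}
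(a) If a test is scarce for $\tau$, then $\tau$ lies in one of its zones.
(b) Given up to four tests abundant for $\tau$, one can choose $t$ passing segments for each so that all chosen segments are separated.
\end{lemma}

\begin{proof}
(a) Start with $e_0=-\infty$. While possible, let $e_i$ be the first element of $\tau\cup\{+\infty\}$ after $e_{i-1}$ such that $(e_{i-1},e_i)$ passes. This stops at some $e_p$ with $p<4t$. Let $e_i'$ precede $e_i$ in $\tau\cup\{-\infty\}$. As blocks take the segments $(e_{i-1},e'_i)$ and $(e_p,+\infty)$ whose ends differ, and the leaves among the $e_i,e'_i$.

(b) Choose the test whose $t$-th segment ends first, and take its first $t$ segments. Among the other tests, choose the one whose $2t$-th segment ends first, and take its segments $t+1,\dots,2t$. Continue in the same way. The chosen segments do not overlap.
\end{proof}

\subsection{Finding Frames or an Obstruction}

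\begin{lemma}\label{lem:main}
Given $P$ and $n\ge1$, in time $2^{O(n)}|P|^{O(1)}$ one can either certify that $\omega(P)\ge n$, or list frames of cost $2^{O(n)}$ that together catch every term.
\end{lemma}

\begin{proof}
Take $t=1$. For $\ell\le25n$, associate with each part a test on leaf sets $L$:
\begin{center}
\begin{tabular}{ll}
$\Sel^\sigma_\ell$ & $P|L^\sigma$ has rank at least $n$ in the setting $(3,\ell,1)$.\\[2pt]
$\Wide^\sigma_\ell$ & $P|L^\sigma$ has rank at least $n$ in the setting $(2,1,s_\ell)$,\\
& or $L^\sigma$ has $ns_\ell^2$ separated edges.\\[2pt]
$\Fan^{\sigma\sigma'}_\ell$ & $L$ has $n$ separated stars of this kind,\\
& or $ns_\ell$ separated edges with signs $\sigma,\sigma'$.\\[2pt]
$\Bin^\sigma$ & $L^\sigma$ has $n$ separated edges, or $L$ passes $\Sel^\sigma_1$.\\[2pt]
$\Tri$ & $L$ has $n$ separated triangles, or passes $\Sel^+_1$ or $\Sel^-_1$.
\end{tabular}
\end{center}
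By Lemma~\ref{lem:sound} and distributivity, a set that passes a test projects onto the corresponding part of order $n$. Ranks are tested by Lemma~\ref{lem:comp}(c). Separated edges, triangles and stars are counted bottom-up in polynomial time: counts add at a $\wedge$-node, and below a $\vee$-node two or more separated copies must lie in the same child.

If the parts of some obstruction are passed by separated segments, report $\omega(P)\ge n$. Otherwise fix a term $\tau$. By Lemma~\ref{lem:zone}(b),
\begin{center}
\emph{every obstruction has a part that is scarce for $\tau$.}
\end{center}

To \emph{guess} an object will mean to enumerate $2^{O(n)}|P|^{O(1)}$ candidates that include it, without knowing $\tau$. We build a frame catching $\tau$ with a constant number of guesses, including the case below and the numbers $a=|\tau^+\setminus S|$ and $b=|\tau^-\setminus S|$. Candidates that violate a stated bound are discarded.

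We use two operations on a leaf set, and neither removes a leaf of $\tau$. To \emph{restrict} it by a scarce test, guess a zone containing $\tau$ and intersect. To \emph{settle} a complete bipartite component, guess a side that $\tau$ misses and delete that side. Settling $O(n)$ components counts as one guess.

Let $\ell^\sigma$ be the least $\ell\le25n$ such that $\Sel^\sigma_\ell$ is abundant, or $\infty$ if there is none. If $\ell^\sigma\ge2$, then $\Sel^\sigma$ is scarce at level $\ell^\sigma-1$, or at level $25n$ when $\ell^\sigma=\infty$. Apply Lemma~\ref{lem:comp}(a) to the at most $12$ blocks of a zone and take the union. This guesses a triangle-free set $S_\sigma$ of leaves of sign $\sigma$ with
\begin{equation}\label{eq:rest}
|\tau^\sigma\setminus S_\sigma|\le48n/\ell^\sigma.
\end{equation}
For $\ell^\sigma=\infty$ the left side is at most $24/25$, hence $0$. We also use the following estimate, valid for each constant $c$:
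\begin{equation}\label{eq:binom}
a\le cn/\ell\ \text{ and }\ m\le cn27^\ell\quad\text{imply}\quad\binom ma\le(e\ell27^\ell)^{cn/\ell}=2^{O(n)}.
\end{equation}

\smallskip
$\bullet$ \emph{Case 1: $\Bin^+$ and $\Bin^-$ are abundant.} By (O5), $\Tri$ is scarce. In particular $\ell^+,\ell^-\ge2$. Restrict $S_+\cup S_-$ by $\Tri$. The result has cliques of size at most $4$ and fewer than $12n$ separated triangles. By Lemma~\ref{lem:flat}, guess a triangle-free subset $S$ that retains its leaves of $\tau$.

Suppose $\ell=\ell^+$ is finite, and put $s=s_\ell$. By (O2) and (O3), $\Fan^{-+}_\ell$ and $\Fan^{--}_\ell$ are scarce. Restrict $S$ by both. A component with $s$ negative leaves on one side contains a star, so there are fewer than $24n$ such components. Settle them. Fewer than $24ns$ remaining components contain a negative leaf, and each contains fewer than $2s$. Hence $m^-\le48ns^2$. If $\ell^-$ is finite, do the same with signs reversed, which cannot increase $m^-$.

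By \eqref{eq:rest}, $a\le48n/\ell^+$ and $b\le24n$. The first factor of the cost is $1$ if $\ell^+=\infty$, and $2^{O(n)}$ by \eqref{eq:binom} otherwise. The second factor is symmetric.

\smallskip
$\bullet$ \emph{Case 2: some $\Bin^\sigma$ is scarce.} We claim that, after reversing signs if necessary,
$$\Bin^+\text{ is scarce, and either }\ell^+=\infty\text{ or }\Fan^{-+}_{\ell^+}\text{ is scarce.}$$
Indeed, let $\Bin^+$ be scarce, and suppose that $\ell^+$ is finite and $\Fan^{-+}_{\ell^+}$ is abundant. Then $\Bin^-$ is scarce by (O2). By (O4), either $\ell^-=\infty$ or $\Fan^{+-}_{\ell^-}$ is scarce. This is the claim with signs reversed.

Since $\Bin^+$ is scarce, $\ell^+\ge2$. Restrict $S_+$ by $\Bin^+$ and settle its fewer than $12n$ components. This gives an independent set $R_+$ that still satisfies \eqref{eq:rest}. If $\ell^+=\infty$, then $S=R_+$ gives $a=0$ and cost $1$.

Otherwise put $\ell=\ell^+$ and $s=s_\ell$. By (O1), $\Wide^-_\ell$ is scarce. Applying Lemma~\ref{lem:comp}(b) to the blocks of a zone, guess an independent set $R_-$ of negative leaves with $|\tau^-\setminus R_-|\le36ns^3$. Restrict $R_+\cup R_-$ by $\Fan^{-+}_\ell$. Each component has a positive side and a negative side. Settle the fewer than $12n$ components with at least $s$ negative leaves. Delete the negative sides of the others, which removes fewer than $12ns^2$ leaves. The resulting set $S$ is independent, so $m^+=m^-=0$. Also $a\le48n/\ell$ and $b\le48ns^3$. By \eqref{eq:binom}, the cost $\binom{a+b}{a}^2$ is $2^{O(n)}$.
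\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Run Lemma~\ref{lem:main} for $n=1,2,\dots$ until it returns frames. This happens for some $n\le\omega(P)+1$. Apply Lemma~\ref{lem:frame} to every frame. Each resulting formula entails $\varphi$. Each model of $\varphi$ satisfies some term, and hence one of these formulas. Proposition~\ref{prop:q} decides their satisfiability.
\end{proof}

\section{Additional Properties of the Width}\label{sec:add}

\subsection{Quasi-Polynomial Classes}

\begin{corollary}\label{cor:qp}
Assume that, for some $\varepsilon>0$ and all large $M$, 3-SAT with $M$ clauses needs circuits of size $2^{M^\varepsilon}$. Then satisfiability on a class $\mathcal P$ of patterns is decidable in time $2^{(\log|P|)^{O(1)}}$ iff $\omega(P)\le(\log|P|)^{O(1)}$ on $\mathcal P$.
\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{th:upper}. Conversely, such an algorithm and Theorem~\ref{th:sat} give circuits of size $2^{(\log|P|)^{O(1)}}$ for $M=\lfloor\omega(P)/18\rfloor$ clauses. The assumption then bounds $M$.
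\end{proof}

\noindent{\bf Remark.} We do not claim that every polynomial class has logarithmic width. By the same proof, this would follow from a circuit bound $2^{\Omega(M)}$. If instead 3-SAT is subexponential, as assumed in \cite{KPSXZ}, padded clausal patterns are counterexamples. Corollary~\ref{cor:comp} holds in either event.

\subsection{A Fixed-Parameter Dichotomy}

A \emph{monotone parameter} is any map $\kappa$ from patterns to natural numbers with $\kappa(P|L)\le\kappa(P)$. Fixed-parameter algorithms and reductions are uniform in the sense of \cite{DF}: there is one algorithm, and the function of the parameter need not be computable.

For $N\ge2$, let $C^\sigma$ be a clause of $N$ leaves of sign $\sigma$. Let $D^\sigma$ be a disjunction of $N$ conjunctions of $N$ such leaves. Let $E^{\sigma\sigma'}$ be a conjunction of $N$ binary clauses with signs $\sigma,\sigma'$. Let $\Delta$ be a conjunction of $N$ ternary clauses, all with the same number of positive leaves. A factor $k$ denotes $k$ conjoined copies. Consider the families $H(k,N)$:
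$$\begin{array}{llll}
\mathrm{(H1)}&\{\wedge\ \ kC^+\ \ E^{--}\}&\qquad\mathrm{(H2)}&\{\wedge\ \ kC^+\ \ kD^-\}\\[2pt]
\mathrm{(H3)}&\{\wedge\ \ kC^+\ \ kC^-\ \ E^{+-}\}&\qquad\mathrm{(H4)}&\{\wedge\ \ \Delta\ \ E^{++}\ \ E^{--}\}
\end{array}$$
With mirror images and the four choices of $\Delta$, there are nine.

\begin{theorem}\label{th:fpt}
Let $\kappa$ be a monotone parameter.
\begin{enumerate}
\item If one of the nine families has $\sup_N\kappa(H(k,N))<\infty$ for every $k$, then satisfiability parameterized by $\kappa$ is W[1]-hard.
\item Otherwise $\omega(P)\le f(\kappa(P))+c\log|P|$ for some function $f$ and constant $c$. So the algorithm of Theorem~\ref{th:upper} is fixed-parameter with respect to $\kappa$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) We reduce from finding a clique of size $k\ge2$ in a graph with $\nu$ vertices. Take the clauses $\bigvee_uX_{i,u}$ for $i\le k$, with $u$ ranging over the vertices. Say that $(i,u)$ and $(j,v)$ \emph{clash} if $i=j$ and $u\ne v$, or if $i\ne j$ and $uv$ is not an edge.

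For (H1), add $\overline{X_{i,u}}\vee\overline{X_{j,v}}$ for each clash. For (H2), add for each $i<j$ the disjunction, over all ordered edges $(u,v)$, of $\bigwedge_{u'\ne u}\overline{X_{i,u'}}\wedge\bigwedge_{v'\ne v}\overline{X_{j,v'}}$. In both cases the models are the ordered cliques.

For (H3), add the clauses $\bigvee_v\overline{Z_{j,v}}$ for $j\le k$, and $\overline{X_{i,u}}\vee Z_{j,v}$ for each ordered clash. In a model, choose $u_i$ and $v_j$ with $X_{i,u_i}$ true and $Z_{j,v_j}$ false. Then $u_i=v_i$, and these vertices form a clique. Conversely, a clique gives a model by making only its $X$'s true and only its $Z$'s false.

Padded with constants, these formulas have pattern $H(k^2,(k\nu)^2)$, whose parameter is bounded in terms of $k$. Finally, (H4) is an obstruction (O5) of order $N$. The construction of Theorem~\ref{th:sat}, with the identity projection, makes it NP-hard while $\kappa$ stays bounded.

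\smallskip
(2) By monotonicity there is one $t$ such that $\kappa(H(t,N))$ tends to infinity with $N$ for all nine families. So, for some $N$ depending only on $\kappa(P)$, no $H(t,N)$ is a sub-pattern of $P$. Below, \emph{bounded} means bounded in terms of $t$ and $N$. We show that every term $\tau$ is caught by a frame of bounded cost, described by its numbers $a,b$, an absolute constant number of zones, and boundedly many further bits. By Lemma~\ref{lem:frame}, every formula of pattern $P$ is then a disjunction of $g(N)|P|^{O(t)}$ formulas of $\QNC$, for some function $g$. Theorem~\ref{th:lower} gives the claim.

Use Lemma~\ref{lem:zone} with this $t$. The tests are to contain $C^\sigma$, $D^\sigma$ or $E^{\sigma\sigma'}$ as a sub-pattern, and to contain $4N$ separated triangles, among which some $\Delta$ occurs. The constituents of a family cannot all be abundant for $\tau$. By (H1) and its mirror image, one of three cases occurs.

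\smallskip
$\bullet$ \emph{For some $\sigma$, both $C^\sigma$ and $E^{\sigma\sigma}$ are scarce.} In the intersection of two zones, the leaves of sign $\sigma$ have bounded cliques and boundedly many separated edges. Lemma~\ref{lem:flat} gives an independent set $S\supseteq\tau^\sigma$, hence a frame of cost $1$.

\smallskip
$\bullet$ \emph{Both $E^{\sigma\sigma}$ are abundant and both $C^\sigma$ are scarce.} By (H4), the triangle test is scarce. Lemma~\ref{lem:flat}, applied to the intersection of three zones, gives a triangle-free $S\supseteq\tau$. The cost is $1$.

\smallskip
$\bullet$ \emph{Both $C^\sigma$ are abundant.} By (H1)--(H3), all tests $D^\sigma$ and $E^{\sigma\sigma'}$ are scarce. Let $U$ be the sub-pattern on the leaves of sign $\sigma$ in the intersection of zones for $D^\sigma$ and $E^{\sigma\sigma}$. It has boundedly many separated edges. Call a node of $U$ \emph{fat} if $h\ge N$. Since $D^\sigma$ is connected and occurs in no block, $U$ has no $N$ pairwise parallel fat nodes.

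Extend $\tau^\sigma$ to a term of $U$. At the highest $\vee$-nodes $x$ where it enters a child that is neither fat nor preferred, replace it by $\mu_x$. These nodes are in series, so boundedly many leaves are lost. The new term $R_\sigma$ enters a fat child at every fat $\vee$-node it visits, and agrees with $\mu$ below the non-fat nodes it visits. So it is determined by a term of the tree of fat nodes, whose leaves are the lowest fat nodes. That tree has bounded cliques and boundedly many separated edges. By Lemma~\ref{lem:flat}, there are boundedly many possible $R_\sigma$.

Intersect $R_+\cup R_-$ with a zone for $E^{+-}$ and settle its boundedly many components. The result is independent and omits boundedly many leaves of $\tau$. So it gives a frame of bounded cost.
\end{proof}

\section{Related Work}

\subsection{Non-Clausal Reasoning}

\noindent{\bf Tractable classes.} The starting point is Imaz \cite{Imaz}, to whom $\HNC$ and the programme of lifting clausal classes are due. The q-Horn formulas and their algorithm are due to Boros, Crama and Hammer \cite{BCH}. Lifting them is easy. What is new here, to our knowledge, is that their disjunctions suffice on every pattern, in the quantitative sense of Theorems~\ref{th:upper} and~\ref{th:lower}.

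\smallskip
\noindent{\bf Knowledge compilation.} Fargier and Marquis \cite{FM} studied disjunctions of Horn, binary and affine formulas as target languages. Corollary~\ref{cor:comp} determines the pattern classes that have short disjunctions when all these languages are allowed together.

\subsection{Classifications and Methods}

\noindent{\bf Constraint languages.} Schaefer \cite{Sch} classified finite Boolean languages. Tractable disjunctions of constraints are studied in \cite{CJJK,BJR}. There, an allowed constraint may be used any number of times, so the distinctions in Examples~\ref{ex:hard} and~\ref{ex:easy} do not arise.

\smallskip
\noindent{\bf Structural restrictions.} Grohe \cite{Grohe} and Marx \cite{Marx} treat classes of constraint hypergraphs, and their work is the model for describing complexity by one width. They fix how variables are shared and leave the constraints free, whereas a pattern fixes the connectives and leaves the sharing free. Backdoor measures \cite{GORSS,DOS} depend on the variables of the particular instance, and can exploit structure that its pattern does not show.

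\smallskip
\noindent{\bf Borrowed tools.} The graph of a pattern is the cograph of a read-once function, see \cite{KLNSW}. Monotone projections come from \cite{SV}. For $p=2$, Lemma~\ref{lem:flat} is a form of the bound of Balas and Yu \cite{BY} on maximal independent sets. Lemma~\ref{lem:frame} uses random separation \cite{CCC}, derandomized by \cite{LLSZ}. Our rank extends the Strahler-type rank of \cite{EH} by accounting for the leaves needed to record each choice. The clique encodings are standard.

\section{Future Work}

\noindent{\bf Shared sub-formulas.} The class $\HNC$ is also defined on DAGs \cite{Imaz}. Our projections label different occurrences of a sub-formula differently, so they do not preserve sharing. A width for DAGs remains to be found.

\smallskip
\noindent{\bf Resolution.} We do not know whether the width also gives, within a constant factor and a logarithmic term, the logarithm of the worst-case resolution size on each pattern.

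\smallskip
\noindent{\bf Other logics.} Patterns make sense for many-valued and arithmetic atoms. It is open whether finitely many kinds of obstruction give matching exponential bounds there.

\section{Conclusion}

For tree patterns whose leaves may hold constants, we have proved the following properties of the width.
\begin{enumerate}
\item Satisfiability and compilation into disjunctions of $\QNC$ formulas take time $2^{O(\omega(P))}|P|^{O(1)}$.
\item On every pattern, a number of disjuncts exponential in the width is necessary.
\item The classes with polynomial compilation of this kind are those of logarithmic width.
\item Under the circuit assumption of Corollary~\ref{cor:qp}, the quasi-polynomial classes are those of polylogarithmic width.
\item Unless FPT $=$ W[1] in the uniform sense, one algorithm is fixed-parameter for every monotone parameter that admits a fixed-parameter algorithm.
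\end{enumerate}

\end{document}
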